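# Causal Identifiability Is Evasive: Exact Limits of Graph Pruning Under Tiered Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiered knowledge lets an analyst decide whether a causal effect is identifiable without specifying the whole causal graph. We determine exactly how much must be specified. An expert labels pairs of variables in an acyclic directed mixed graph, and each question may depend on earlier answers. For every tier structure and every (conditional) causal effect, we give an explicit set of pairs whose labels decide identifiability. We then prove that every deterministic strategy must ask about all of these pairs on some graph. In the worst case, adaptivity therefore does not save a single question over the best pruning fixed in advance, although it can give exponential savings under other background knowledge. We also bound the pruning of a known graph with $n$ variables and tiers of size at most $w\ge2$. To preserve the identifiability of the effects of all sets of at most $k$ treatments on fixed outcomes, a subgraph needs $\Theta(n\min\{n,w+2^k\})$ edges in the worst case.

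## 1 Introduction

Interventional queries ask what would happen if a variable were set by an outside action. A causal effect answers a question such as "How likely is a student to graduate if tutoring is assigned?" A conditional causal effect asks the same question about a subgroup, such as the students who passed their first exam.

Whether observational data determine such a quantity depends on the causal graph. Complete tests for this *identifiability* problem are known (Huang & Valtorta, 2006; Shpitser & Pearl, 2006; 2008). They take the graph as input, and supplying it means deciding, for each pair of variables, whether one directly causes the other and whether the two are confounded.

Background knowledge can reduce this work. Tiered knowledge arranges the variables in ordered groups, with no confounding between groups (Andrews et al., 2020). Chen & Barker showed that it allows the edges into certain tiers to be pruned without changing identifiability, so that nobody has to label them. They raised the question of how small a pruned graph can be, and proved that their two tier cutoffs cannot be moved. Three possibilities remain. A finer rule might prune individual pairs. Their more conservative rule for general conditional effects might be far from optimal. An analyst might also prune adaptively, using each answer to skip later questions.

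Our main result settles all three. For every tier structure and every query, we describe a set of *critical pairs* whose labels decide identifiability, and we prove that no deterministic strategy can always skip one of them. In the language of decision trees, identifiability is *evasive* on the critical pairs. For a first example, take three tiers $\{A_1,A_2,A_3\}$, $\{B_1,B_2,B_3\}$, $\{C_1,C_2,C_3\}$ and the effect $\Pr_{B_1}(C_1,C_2)$. The rule of Chen & Barker retains 33 of the 36 pairs. Eleven questions suffice, and no strategy always succeeds with ten. Our second result gives matching bounds on pruning when the graph is already known and must serve many queries.

Section 2 reviews identifiability and defines the cost of labeling. Section 3 determines this cost and examines other kinds of questions and knowledge. Section 4 treats known graphs, and Section 5 concludes. Proofs are in the Appendix.

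## 2 Technical Preliminaries

Variables are discrete and written in uppercase, and sets of variables are written in bold.

### 2.1 Causal Graphs and Tiered Knowledge

A causal graph is an acyclic directed mixed graph (ADMG) over variables $\mathbf V$. It has directed edges, which form no cycle, and bidirected edges, which stand for hidden confounders. A pair may carry both $A\to B$ and $A\leftrightarrow B$, which we call a *bow* into $B$. A set is *c-connected* if any two of its members are joined by a bidirected path inside the set.

Tiered knowledge assigns a tier index $\Gamma(V)$ to each variable. Tiers with smaller indexes are *above* those with larger ones. If $\Gamma(A)<\Gamma(B)$, the only edge permitted between the two is $A\to B$. Every c-connected set therefore lies within one tier.

### 2.2 Identifying (Conditional) Causal Effects

A query $\Pr_{\mathbf X}(\mathbf Y|\mathbf Z)$ has disjoint sets of treatments $\mathbf X$, outcomes $\mathbf Y$ and conditioning variables $\mathbf Z$. All other variables are called *free*. The query is *identifiable* in $G$ if any two models for $G$ with the same positive observational distribution agree on it. Two graphs are *ID-equivalent* for the query if it is identifiable in both or in neither.

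Let $\mathbf A(G)$ be the set of variables with a directed path to $\mathbf Y\cup\mathbf Z$ that avoids $\mathbf X$, including $\mathbf Y\cup\mathbf Z$ itself. The *link graph* $\hat G$ is obtained from the subgraph on $\mathbf A(G)$ by deleting the directed edges out of $\mathbf Z$ and ignoring orientations. Let $\mathbf C(G)$ be the union of the components of $\hat G$ that contain an outcome.

**Definition 2.1.** A *witness* is a pair of nonempty c-connected sets $\mathbf S\subseteq\mathbf F$ such that $\mathbf S\subseteq\mathbf C(G)$, the set $\mathbf F$ contains a treatment, and every variable of $\mathbf F$ has a directed path to $\mathbf S$ inside $\mathbf F$.

**Lemma 2.2.** *The query is unidentifiable in $G$ iff $G$ has a witness.*

The lemma restates results of Tian (2004) and Shpitser & Pearl (2006; 2008), and Appendix A gives the translation. Note that adding edges never destroys a witness.

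### 2.3 The Cost of Labeling

A *question* names two variables, and the answer lists all edges between them. A *strategy* knows the tiers and the query. It asks questions one at a time, each chosen deterministically from the earlier answers, and then declares whether the query is identifiable. It must be correct on every ADMG that satisfies the tiered knowledge.

**Definition 2.3.** The *labeling cost* of a query is the minimum, over all strategies, of the largest number of questions asked on any graph.

A pruning rule that depends only on the tiers and the query is a strategy that always asks the same questions.

## 3 Labeling Cost Under Tiered Knowledge

Most earlier work on simplifying causal graphs starts from a known graph and removes or merges variables (Tikka & Karvanen, 2018; Tabell et al., 2026). Jahn et al. (2025) bound the window of a known periodic graph that must be inspected. Akbari et al. (2023) consider uncertain edges and seek the most plausible subgraph in which an effect is identifiable. Monés et al. (2026) and Uehara (2026) count the independence tests or expert interactions needed to recover a whole graph or its equivalence class. The closest work is that of Chen & Barker, whose rules use only the tiers and the query. We know of no earlier exact bound on the adaptive cost of deciding identifiability.

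Our lower bound uses the parity argument for evasiveness (Best et al., 1974; Rivest & Vuillemin, 1976). The relevant signed count is classical for connectivity and reachability (Crapo, 1967; Satyanarayana & Prabhakar, 1978; Satyanarayana & Chang, 1983). Identifiability combines hedges, ancestry and connectivity on shared edges, and the work lies in showing that their contributions do not cancel.

### 3.1 Labeling Cost of Causal Effects

Suppose first that $\mathbf Z=\emptyset$, and discard the tiers below the last outcome. Call a remaining tier *active* if it contains both a treatment and a non-treatment. Let $\ell$ be the first tier containing both a treatment and a free variable, with $\ell=\infty$ if there is none.

**Definition 3.1.** A pair is *critical* for $\Pr_{\mathbf X}(\mathbf Y)$ if it lies inside an active tier, or if it is $\{N,B\}$ with $N$ free, $B$ free or an outcome, and $\ell\le\Gamma(N)\le\Gamma(B)$.

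**Proposition 3.2.** *For every tier structure, the labeling cost of $\Pr_{\mathbf X}(\mathbf Y)$ equals the number of critical pairs.*

Consider $\Pr_{B_1}(C_1,C_2)$ from the introduction. The critical pairs are the three pairs among the $B_i$, the six pairs joining $B_2$ or $B_3$ to some $C_i$, and the two pairs joining $C_3$ to an outcome. This gives the cost of eleven.

Chen & Barker also keep the edges that enter from upper tiers, because these help causal discovery and simplify formulas. We count only what is needed to decide identifiability. The lower bound applies to any procedure that makes this decision, whatever else it computes.

### 3.2 Labeling Cost of Conditional Causal Effects

Conditioning can open paths through the upper tiers, so the critical pairs depend on where $\mathbf Z$ lies. For a tier $i$, let $\rho(i)$ be the number of free variables in tiers $1,\dots,i$. Add one if these tiers contain an outcome, and add one if tier $i$ contains a treatment.

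**Definition 3.3.** Discard every conditioning variable $Z$ with $\rho(\Gamma(Z))\le1$. Then discard the tiers below the last one that still contains an outcome or a conditioning variable. Among the remaining variables, define active tiers as before, and let

- $\zeta$ be the last tier with a conditioning variable ($0$ if none);
- $\psi$ be the first tier with a free variable ($\infty$ if none);
- $\ell$ be the first tier $i\ge\psi$ containing a treatment together with a free or conditioning variable ($\infty$ if none).

The query is *early* if $\zeta<\ell$, and *late* otherwise. Write $N$, $Y$, $Z$ for a free variable, an outcome and a conditioning variable. The following pairs are *critical*.

1. For every query: pairs inside an active tier, and pairs $\{Y,Z\}$ with $Z$ in an active tier and $Y$ above it.
2. For an early query: pairs $\{N,B\}$ with $B$ free or an outcome and $\ell\le\Gamma(N)\le\Gamma(B)$.
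3. For a late query:
   - pairs $\{N,B\}$ with $B$ a non-treatment and $\Gamma(N)\le\Gamma(B)$;
   - pairs $\{Y,B\}$ with $B$ free or conditioning and $\Gamma(Y)\le\Gamma(B)\le\zeta$;
   - pairs of conditioning variables in the same tier.

This reduces to Definition 3.1 when $\mathbf Z=\emptyset$, so the following main result contains Proposition 3.2.

**Proposition 3.4.** *Fix any tier structure and any query $\Pr_{\mathbf X}(\mathbf Y|\mathbf Z)$.*

*(a) Every graph satisfying the tiered knowledge is ID-equivalent to its subgraph of edges on critical pairs.*

*(b) For every strategy, there is such a graph on which it asks about every critical pair.*

*Hence the labeling cost equals the number of critical pairs.*

In our example, $\Pr_{B_1}(C_1|B_2,B_3)$ is late and has cost 24. More generally, suppose every tier has $w\ge3$ variables, with one treatment in tier $i$ and one outcome in tier $j>i$.

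| Query | Pairs retained by Chen & Barker | Labeling cost |
|---|---|---|
| $\Pr_X(Y)$ | $\binom{jw}{2}-\binom{(i-1)w}{2}$ | $\binom{(j-i+1)w-1}{2}+w-1$ |
| $\Pr_X(Y\mid Z)$, with $Z$ in tier $j$ | $\binom{jw}{2}$ | $\binom{jw-1}{2}+w-1$ |

In the first row, the cost does not grow with the number of tiers above the treatment. In the second row, a single conditioning variable makes all those tiers necessary. The conservative rule of Chen & Barker can then be improved by exactly $(j-1)w$ pairs, namely the cross-tier pairs that contain $X$.

### 3.3 Other Questions and Other Knowledge

One might hope to gain by knowing the causal order and asking about directed and bidirected edges separately. With $n$ variables in one tier and a known order, there are $n(n-1)$ such yes/no questions.

**Proposition 3.5.** *Suppose there is one tier and the causal order is known. Assume that the last variable is an outcome and that some non-outcome precedes some treatment. Then every deterministic strategy that decides the identifiability of $\Pr_{\mathbf X}(\mathbf Y)$ by yes/no questions about single edges asks all $n(n-1)$ questions on some graph.*

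Evasiveness is not automatic. It can fail badly when the background knowledge declares individual edges present or absent.

**Proposition 3.6.** *For every even $m\ge2$, there is a graph specified except for $m+\binom m{m/2}$ edges, and an effect $\Pr_X(Y)$, with the following properties. Each unspecified edge changes identifiability for some setting of the others, so no fixed pruning can omit it. Yet $m+1$ adaptive questions always suffice.*

## 4 Pruning a Known Graph

Once the graph is known, we can prune with hindsight. For a single query, one witness and its connections to $\mathbf Y\cup\mathbf Z$ are enough. The harder case arises when the outcomes are fixed but the treatments have not yet been chosen.

**Definition 4.1.** A subgraph $H$ of $G$ is *$k$-ID-equivalent* for $\mathbf Y$ if $G$ and $H$ are ID-equivalent for every $\Pr_{\mathbf X}(\mathbf Y)$ with $|\mathbf X|\le k$.

**Proposition 4.2.** *Let $n\ge8$, $2\le w\le n$ and $k\ge1$. For every $\mathbf Y$, every graph with $n$ variables and tiers of size at most $w$ has a $k$-ID-equivalent subgraph with at most $(w+3\cdot2^k)n$ edges. Conversely, for some such graph and a single outcome, every $k$-ID-equivalent subgraph has $\Omega(n\min\{n,w+2^k\})$ edges.*

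The term $2^k$ comes from the fault-tolerant reachability subgraphs of Baswana et al. (2018), with treatments playing the role of failures. The term $w$ comes from hedges, and it shows that small tiers are essential. Without tiers, $\Omega(n^2)$ edges can be needed even for one outcome and single treatments. With bounded $w$ and $k$, a linear number of edges suffices, although deciding even one query can take quadratically many questions by Proposition 3.2.

## 5 Conclusion

We determined the exact worst-case number of pair labels needed to decide any (conditional) causal effect's identifiability under tiered knowledge. A fixed pruning attains this number, and no deterministic adaptive strategy improves on it. We also bounded, up to a constant factor, the size of subgraphs that serve all small treatment sets at once. Our hard instances are general ADMGs. The exact cost remains open for maximal ancestral graphs, for randomized strategies, and for yes/no questions with several tiers.

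## A The Identifiability Criterion

We derive Lemma 2.2 from three published results.

1. For $\mathbf Z=\emptyset$ we have $\mathbf C(G)=\mathbf A(G)$, and the lemma is the hedge criterion (Shpitser & Pearl, 2006), stated with vertex sets.
2. Let $\mathbf Z_1$ contain each $Z\in\mathbf Z$ that is m-separated from $\mathbf Y$ by $\mathbf Z\setminus\{Z\}$ after deleting $\mathbf X$ and the directed edges out of $Z$. Then $\Pr_{\mathbf X}(\mathbf Y|\mathbf Z)$ is identifiable iff $\Pr_{\mathbf X\cup\mathbf Z_1}(\mathbf Y\cup(\mathbf Z\setminus\mathbf Z_1))$ is (Shpitser & Pearl, 2008).
3. Two sets are m-separated by a third iff the third separates them in the *augmented graph*. Its nodes are the ancestors of the three sets, and two nodes are adjacent if they are joined among these nodes by a path whose interior nodes are all colliders (Richardson, 2003).

In the graph of item 2, the ancestors of $\mathbf Y\cup\mathbf Z$ are $\mathbf A(G)$. An augmented path from $Z$ to $\mathbf Y$ avoiding $\mathbf Z\setminus\{Z\}$ expands to a walk that meets this set only in colliders, and hence to a walk in $\hat G$. Conversely, skipping the colliders of a path in $\hat G$ gives such an augmented path. Thus $\mathbf Z_1=\mathbf Z\setminus\mathbf C(G)$.

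A directed path that avoids $\mathbf X$ and stops at its first member of $\mathbf Y\cup\mathbf Z$ lies in one component of $\hat G$. So the ancestors of $\mathbf Y\cup(\mathbf Z\setminus\mathbf Z_1)$ after deleting $\mathbf X\cup\mathbf Z_1$ are exactly $\mathbf C(G)$. Items 1 and 2 now give the lemma, except that $\mathbf F$ is only required to meet $\mathbf X\cup\mathbf Z_1$. If $\mathbf F$ avoided $\mathbf X$, it would lie in $\mathbf A(G)$. Being c-connected, it would then lie in $\mathbf C(G)$ and avoid $\mathbf Z_1$ too. The two requirements are therefore equivalent. ∎

## B Proofs

### B.1 Proof of Proposition 3.4(a)

A witness in a subgraph is a witness in $G$. So let $(\mathbf S,\mathbf F)$ be a witness in $G$, lying in tier $i$. We show that it survives the pruning.

**Discarded variables.** Call free variables and outcomes *senders*. In $\hat G$, a conditioning variable is adjacent only to conditioning variables of its own tier and to senders in or above its tier.

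Let $\mathbf Z_0$ be the discarded conditioning variables. If a member of $\mathbf Z_0$ has senders in or above its tier, then either all of them are outcomes, or there is just one, a free variable $N_0$. These sets of senders are nested, so the same alternative, with the same $N_0$, holds for all such members.

Tier $i$ contains a treatment. It also has a sender in or above it, since otherwise the component of $\mathbf S$ in $\hat G$ would contain only conditioning variables. Hence $\rho(i)\ge2$, and $\mathbf F$ avoids $\mathbf Z_0$. A shortest path from $\mathbf S$ to $\mathbf Y$ in $\hat G$ avoids $\mathbf Z_0$ too. It could enter only from an outcome or from $N_0$, and in the second case it could leave only through $N_0$.

The only other variable that might leave $\mathbf A(G)$ when $\mathbf Z_0$ is deleted is $N_0$, since $N_0$ has no free parent. This matters only if $N_0\in\mathbf C(G)$. In that case, let $\mathbf T$ consist of $N_0$ and the conditioning variables whose only sender in or above their tier is $N_0$. A path in $\hat G$ from $N_0$ to $\mathbf Y$ must leave $\mathbf T$. It can do so only along an edge $N_0\to B$ with $B\in\mathbf A(G)\setminus\mathbf Z_0$. Since $B$ stays in $\mathbf A$, so does $N_0$.

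The witness thus survives the deletion of $\mathbf Z_0$. The tiers discarded next contain no member of $\mathbf A$, and hence no part of the witness. We may now assume that all discarded variables are absent. Tier $i$ is active, so all its edges are kept. It remains to keep $\mathbf S$ inside $\mathbf A$ and connected to $\mathbf Y$ in the link graph.

**Early queries.** If $i\ge\ell$, then $i>\zeta$. Each free member of $\mathbf S$ then has a directed path to $\mathbf Y$ through free variables, and this path uses critical pairs. If $\psi\le i<\ell$, then $\mathbf S\subseteq\mathbf Y$. If $i<\psi$, then $\mathbf S\subseteq\mathbf Y\cup\mathbf Z$. A shortest path from $\mathbf S$ to $\mathbf Y$ in $\hat G$ then stays in tier $i$ until its last edge, and uses only pairs from item 1 of Definition 3.3.

**Late queries.** All edges from free variables to non-treatments are kept, so $\mathbf A$ is unchanged. Consider a shortest path from $\mathbf S$ to $\mathbf Y$ in $\hat G$. All its edges lie on critical pairs, except possibly a last edge $Y\to B$ with $\Gamma(B)>\zeta$. Such a $B$ is free and belongs to $\mathbf A$, so it has a directed path to an outcome through free variables. That path is kept and replaces the last edge. ∎

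### B.2 Proof of Proposition 3.4(b)

For a Boolean function $f$ of the subsets of a finite set $E$, put
$$\chi(f)=\sum_{T\subseteq E}(-1)^{|T|}f(T).$$
We use three standard facts.

**(F1)** If $\chi(f)\ne0$, every decision tree for $f$ reads all inputs on some branch. Otherwise each leaf describes a subcube of positive dimension on which $f$ is constant, and each such subcube contributes zero.

**(F2)** Replacing one input of $f$ by a function $g$ of a nonempty set of new inputs multiplies $\chi(f)$ by $-\chi(g)$. This holds because $\chi(1-g)=-\chi(g)$.

**(F3)** Let $\Lambda$ be a multigraph on $p$ nodes, with distinct terminals $\sigma,\omega$ and no isolated non-terminal. Let $c_\Lambda(T)$ indicate that the edge set $T$ connects the terminals. Then $(-1)^{p-1}\chi(c_\Lambda)\ge0$. The inequality is strict if $\Lambda$ has an edge and $\Lambda+\sigma\omega$ is loopless, connected, and without a cut node.

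To see (F3), assume that $\Lambda$ has an edge, and let $r$ be the rank function of the cycle matroid $\mathcal M$ of $\Lambda+\sigma\omega$. Crapo (1967) proved that $\beta(\mathcal M)=(-1)^{r(\mathcal M)}\sum_T(-1)^{|T|}r(T)$ is nonnegative. For a matroid with at least two elements, it is positive exactly when the matroid is connected. Pairing $T$ with $T+\sigma\omega$ gives $\chi(c_\Lambda)=(-1)^{r(\mathcal M)}\beta(\mathcal M)$. If $\mathcal M$ is connected, then $r(\mathcal M)=p-1$.

Assume that there is a critical pair. We build a family of graphs with one switch per critical pair, and show that unidentifiability has nonzero $\chi$ as a function of the switches. On this family every strategy is a decision tree, so (F1) completes the proof.

**Step 1: The family.** Order the variables by tier. Within a tier, put treatments first, then free variables, then outcomes, then conditioning variables.

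In each active tier, let $X^*$ be the last treatment. Let the *anchor* $M$ be the last outcome of the tier, or any non-treatment if the tier has no outcome. Let $\mathbf K$ consist of $M$ and all treatments and outcomes of the tier. The following edges are always present: $X^*\to M$, the edges $X\to X^*$ from the tier's other treatments, and the edges $Y\to M$ from its other outcomes. Turning on the switch of a critical pair adds

- a bidirected edge, if the pair lies inside some $\mathbf K$;
- a bow $X\to B$, $X\leftrightarrow B$, if the pair consists of a treatment $X$ and a variable $B\notin\mathbf K$;
- a bidirected edge, if both are conditioning variables;
- a directed edge from the earlier variable to the later one, in all other cases.

There are no further edges. Every resulting graph is acyclic and satisfies the tiered knowledge. No conditioning variable has a child, and no non-treatment is a parent of a treatment.

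An anchor is *triggered* if a bidirected path inside $\mathbf K$ joins it to $X^*$. A variable of an active tier outside $\mathbf K$ is *triggered* if there is a bow into it.

**Step 2: A graph in the family has a witness iff some triggered variable lies in $\mathbf C(G)$.** If $B\in\mathbf C(G)$ is triggered, take $\mathbf S=\{B\}$, and let $\mathbf F$ be the variables of the triggering bow or path. This is a witness.

Conversely, let $(\mathbf S,\mathbf F)$ be a witness. Every non-treatment in $\mathbf F$ has a directed path to $\mathbf S$. By Step 1 this path avoids $\mathbf X$ and uses no edge out of $\mathbf Z$, so the variable lies in $\mathbf C(G)$. If one of these variables is outside $\mathbf K$ and triggered, we are done.

Otherwise, a treatment in $\mathbf F$ can reach $\mathbf S$ inside $\mathbf F$ only through $X^*\to M$. So $X^*,M\in\mathbf F$ and $M\in\mathbf C(G)$. Take a bidirected path in $\mathbf F$ from $X^*$ to $M$. It could leave $\mathbf K$ only along an edge between two conditioning variables, and the only possible conditioning variable in $\mathbf K$ is $M$ itself. The path therefore stays in $\mathbf K$, and $M$ is triggered.

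**Step 3: Reduction to a network.** Define a multigraph $\Lambda$ as follows. Its nodes are $\sigma$, a node $\omega$ standing for all outcomes, and the free and conditioning variables that occur in critical pairs. It has one edge for each critical pair of non-treatments that are not both outcomes. It also has a *trigger edge* from $\sigma$ to each variable that can be triggered.

For a free node $N$, let $\mathrm{Out}(N)$ be the edges that Step 1 directs out of $N$. Given an edge set $T$, a free node is *alive* if such edges in $T$ lead from it to $\omega$ or to a conditioning node. All other nodes are always alive. Let $f(T)$ indicate that $T$ connects $\sigma$ to $\omega$ through alive nodes.

By Step 2, unidentifiability is obtained from $f$ by replacing each trigger edge with its triggering condition. These conditions use disjoint sets of switches, which appear nowhere else in $f$. Each is either a disjunction or two-terminal connectivity in a complete graph, so each has nonzero $\chi$ by (F3). By (F2), it suffices to prove $\chi(f)\ne0$.

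**Step 4: Sets with dead nodes cancel.** Let $\mathbf N^*$ be the set of free nodes that have an incoming directed edge in $\Lambda$, not counting trigger edges. Let $N_1$ be the first free node, if there is one. It has an edge to every other free node, so $\mathbf N^*$ contains all of those. Moreover, $N_1\in\mathbf N^*$ exactly when the query is late and some outcome lies strictly above tier $\psi$.

Fix one incoming edge for each node of $\mathbf N^*$. If some node of $\mathbf N^*$ is dead in $T$, toggle the fixed edge of the last such node. This changes neither the set of alive nodes nor $f$, and it reverses the sign. These terms therefore cancel.

By acyclicity, the remaining sets $T$ are exactly those that meet $\mathrm{Out}(N)$ for every $N\in\mathbf N^*$. For them, $f(T)=c_\Lambda(T)$. Indeed, the only node that can be dead is $N_1\notin\mathbf N^*$. It has at most one edge outside $\mathrm{Out}(N_1)$, so any path through it uses an edge that makes it alive. Thus
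$$\chi(f)=\sum_{T:\;T\cap\mathrm{Out}(N)\neq\emptyset\text{ for all }N\in\mathbf N^*}(-1)^{|T|}c_\Lambda(T).$$

**Step 5: The remaining terms have one sign.** Order each set $\mathrm{Out}(N)$ in a way to be fixed in Step 6. Group the sets $T$ by the tuple $e=(e_N)_{N\in\mathbf N^*}$ of their first edges in these sets. Let $\Lambda_e$ result from deleting the edges before each $e_N$ and contracting each $e_N$. Then
$$\chi(f)=(-1)^{|\mathbf N^*|}\sum_e\chi(c_{\Lambda_e}).$$

The edges $e_N$ form a forest in which each tree has exactly one node outside $\mathbf N^*$. So every $\Lambda_e$ has the same nodes, namely those outside $\mathbf N^*$. No non-terminal is isolated, because each has an edge that is never deleted or contracted:

- If $N_1\notin\mathbf N^*$, it keeps its own outgoing edges.
- For an early query, each conditioning node has a trigger edge.
- For a late query, each conditioning node has an edge from $N_1$ if $N_1\notin\mathbf N^*$, and an edge from an outcome otherwise.

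The last item uses $\rho\ge2$, which guarantees a free variable or an outcome in or above the node's tier. By (F3), all nonzero terms of the sum have the same sign.

**Step 6: One term is nonzero.** For a late query, fix a conditioning variable $Z^*$ in tier $\zeta$. For $N\in\mathbf N^*$ with $\Gamma(N)\le\zeta$, which occurs only for late queries, let $e_N$ be $N\to Z^*$. For the other $N\in\mathbf N^*$, let $e_N$ be an edge to an outcome in the last tier. Such an outcome exists because that tier lies below $\zeta$.

These contractions merge the nodes into classes. Order $\mathrm{Out}(N)$ so that the edges within the class of $N$ come first, with $e_N$ last among them. Then every edge between different classes survives. There are no loops, because no edge of $\Lambda$ runs from an outcome to a free variable below tier $\zeta$. We check that $\Lambda_e+\sigma\omega$ is connected and has no cut node.

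*Early query.* The non-terminals are $N_1$, if it exists, and the conditioning variables of active tiers. The node $N_1$ lies in the active tier $\ell$ and has an edge to an outcome. The conditioning nodes lie above tier $\psi$, so $\rho\ge2$ gives each an outcome in or above its tier. Every non-terminal is therefore adjacent to both terminals. If there is no non-terminal, an active tier supplies a trigger edge from $\sigma$ to $\omega$.

*Late query with $N_1\notin\mathbf N^*$.* The node $N_1$ is adjacent to $\omega$ and to all conditioning nodes. The node $\sigma$ has two distinct neighbors: $\omega$, and the class of a free or conditioning variable in tier $\ell\le\zeta$. So only $N_1$ could be a cut node.

Since $\rho\ge2$, each conditioning node $Z$ has a treatment in its tier, an outcome in or above its tier, or a second free variable $N_2$ in or above its tier. In the first two cases, $Z$ is adjacent to a terminal. In the third, $N_2$ is merged into $Z^*$, so $Z$ equals $Z^*$ or is adjacent to it. Also $Z^*$ is then adjacent to $\omega$, because $N_2$ forms a critical pair with every outcome. Removing $N_1$ thus leaves a connected graph.

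*Late query with $N_1\in\mathbf N^*$.* The node $\omega$ is adjacent to all others, so only $\omega$ could be a cut node. Conditioning nodes above tier $\psi$ lie in active tiers, since $\rho\ge2$, and are adjacent to $\sigma$. Those in or below tier $\psi$ equal $Z^*$ or are adjacent to it through the edges of $N_1$. One of the latter is adjacent to $\sigma$ through a trigger edge of tier $\ell$. Removing $\omega$ thus leaves a connected graph.

In each case (F3) gives $\chi(c_{\Lambda_e})\ne0$. By Step 5, $\chi(f)\ne0$. ∎

### B.3 Proof of Proposition 3.5

The edge sets for which the query is identifiable form a simplicial complex $\Delta$. If some strategy always skips a question, then $\Delta$ is contractible (Kahn et al., 1984). We show that $\Delta$ retracts onto a sphere.

Let $Y$ be the last variable, $X^*$ the last treatment, and $W$ a non-outcome before $X^*$. List all variables as $P_1,\dots,P_n$, with $P_1=Y$, $P_2=W$ and $P_n=X^*$. Partition the possible edges into $2n-2$ blocks. There is one block for the directed edges out of each variable other than $Y$. For each $i\ge2$, there is one block for the bidirected edges joining $P_i$ to $P_1,\dots,P_{i-1}$.

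A graph that meets every block is c-connected, and all its variables reach $Y$. It has the witness $(\{Y\},\mathbf V)$. So every face of $\Delta$ misses a block.

Let $G_0$ consist of the path $P_1\leftrightarrow\dots\leftrightarrow P_n$, edges into $X^*$ from $W$ and the other treatments, and edges into $Y$ from all remaining variables, including $X^*$. It has exactly one edge in each block.

Consider a witness in a subgraph of $G_0$. Its set $\mathbf F$ contains a treatment, and therefore contains $X^*$ and $Y$. Since $Y$ has no child, $Y\in\mathbf S$. Its only bidirected neighbor $W$ is outside $\mathbf A(G_0)$, so $\mathbf S=\{Y\}$. Connecting $X^*$ to $Y$ requires the whole bidirected path, so $\mathbf F=\mathbf V$. Every variable other than $Y$ then needs its outgoing edge. Hence all proper subsets of the edges of $G_0$ are faces of $\Delta$, and these faces form a sphere.

Send each possible edge to the edge of $G_0$ in its block. This is a simplicial retraction of $\Delta$ onto that sphere, so $\Delta$ is not contractible. ∎

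### B.4 Proof of Proposition 3.6

We encode the monotone address function of Wegener (1985). Take variables $X,Y,W_1,\dots,W_m$. For each $I\subseteq\{1,\dots,m\}$ of size $m/2$ or $m/2+1$, add a variable $R_I$ and variables $V_{I,i}$ for $i\in I$. Add a bidirected path from $X$ through all the $V_{I,i}$ to $R_I$, and the edges $X\to R_I$ and $V_{I,i}\to W_i$. Add $R_I\to Y$ when $|I|=m/2+1$.

The unspecified edges are $W_i\to Y$ for all $i$, and $R_I\to Y$ for $|I|=m/2$. All other edges are absent.

The set $\mathbf F$ of a witness contains $X$ and some child $R_I$, and hence the whole path for $I$. Since $X$ has no parents, all non-treatments in $\mathbf F$ belong to $\mathbf A(G)$. Conversely, if the non-treatments on the path for $I$ belong to $\mathbf A(G)$, they form the set $\mathbf S$ of a witness. So $\Pr_X(Y)$ is unidentifiable iff, for some $I$, the edge $R_I\to Y$ and all edges $W_i\to Y$ with $i\in I$ are present.

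Each unspecified edge is decisive in a graph whose present unspecified edges are exactly those required by one set $I$ of size $m/2$. An adaptive strategy first finds $J=\{i:W_i\to Y\}$ with $m$ questions. The effect is unidentifiable if $|J|>m/2$, and identifiable if $|J|<m/2$. Otherwise one question about $R_J\to Y$ decides it. ∎

### B.5 Proof of Proposition 4.2

**Upper bound.** Baswana et al. (2018) proved the following. Every digraph with $p$ nodes and a designated source has a subgraph with at most $2^kp$ edges such that, after any $k$ or fewer edges are deleted, the source reaches the same nodes in both graphs.

Reverse the directed edges of $G$, split each variable into an entry and an exit joined by an edge, and add a source pointing to the entries of the outcomes. Deleting $\mathbf X$ corresponds to deleting its splitting edges. The theorem thus selects at most $2^k(2n+1)$ directed edges of $G$ that preserve $\mathbf A(G)$ whenever $|\mathbf X|\le k$.

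Keep these edges and all edges inside tiers, of which there are at most $(w-1)n$. Every witness lies in one tier, so every witness survives.

**Lower bound $\Omega(nw)$, for $w\ge4$.** Let $m=\lfloor\min\{w,n-1\}/4\rfloor$, and put $Y$ alone in the last tier. Form a tier with variables $U_i,X_i,W_i,R_i$ for $1\le i\le m$. For all $i,j$, include the edges
$$X_i\leftrightarrow U_1\leftrightarrow\dots\leftrightarrow U_m\leftrightarrow W_i\leftrightarrow R_i,\qquad W_i\to X_i\to R_i\to Y,\qquad U_j\to R_i.$$
The displayed bidirected path, with $\mathbf S=\{R_i\}$, is a witness for $\Pr_{X_i}(Y)$.

Consider any witness for this effect in a subgraph. Its set $\mathbf F$ contains $X_i$ and its only child $R_i$. Since $R_i$ has no child in the tier, $R_i\in\mathbf S$. Its only bidirected neighbor $W_i$ is outside $\mathbf A(G)$, so $\mathbf S=\{R_i\}$. Therefore $\mathbf F$ contains every $U_j$, and each $U_j$ can reach $R_i$ only by the edge $U_j\to R_i$. All $m^2$ of these edges must be kept. Taking $\lfloor(n-1)/(4m)\rfloor$ such tiers forces $\Omega(nw)$ edges.

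**Lower bound $\Omega(n\min\{n,2^k\})$.** We adapt the tree construction of Baswana et al. Let $d=\min\{k-1,\lfloor\log_2(n/4)\rfloor\}$. Take a complete binary tree of depth $d$, directed toward its root $Y$, with each node in its own tier. Above it place $\lfloor n/4\rfloor$ tiers $\{X_i,R_i\}$. Each has a bow from $X_i$ into $R_i$, and $R_i$ has an edge to every leaf.

Given $i$ and a leaf $L$, let $\mathbf X$ consist of $X_i$ and the $d$ siblings of the nodes on the path from $L$ to $Y$. The only possible witness is $(\{R_i\},\{X_i,R_i\})$. It is a witness in $G$, and it requires the edge $R_i\to L$, since all other leaves are cut off from $Y$. So all $2^d\lfloor n/4\rfloor$ such edges must be kept.

Pad both constructions with isolated variables in their own tiers. The larger of the two bounds is $\Omega(n\min\{n,w+2^k\})$, with the second construction covering $w<4$. ∎
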